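# Polarization reduction by edge additions with a relaxed distance bound: Hardness and approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum-cardinality edge addition problem (MinCEAP) asks for the fewest new edges that bring every vertex of a group within distance $D$ of the rest of an $n$-vertex network. Its decision version is known to be NP-complete. We determine, up to an absolute constant factor and assuming P ≠ NP, how well the optimum for $D$ can be approximated by solutions that only have to meet a weaker bound $D'$. Fix $2\le D\le D'\le 2D-2$ and define $\rho$ by $(D'-1)/(D-1)=2-1/\rho$. As $n$ grows, the best ratio attainable in polynomial time is $\Theta(\ln n/\log(1+\rho))$, with upper and lower bounds within a factor of 8. The threshold is exactly $\ln n$ for $\rho<3$ and exactly $\frac12\ln n$ for $3\le\rho<7$, which settles all cases with $D\le7$. The upper bounds come from a deterministic rounding of a new linear program. The reduction also shows that adding edges to reduce the diameter remains logarithmically hard when the diameter bound may be exceeded by any fixed factor below 2.

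*Keywords:* polarization; minimum-cardinality edge addition problem; complexity; bicriteria approximation; linear programming

## 1. Motivation

In a polarized network, many members of a group are far from everybody outside it. Interian et al. (2021) proposed to treat this by a minimal intervention: add as few edges as possible, so that each member reaches an outsider in at most $D$ steps. Their main theorem states that the resulting problem, MinCEAP, is NP-complete. The proof uses $D=2$ and goes through the case of a single outsider, the minimum cardinality bounded eccentricity edge addition problem (MCBE).

The bound $D$ is a design choice, and one may accept a larger bound $D'$ in exchange for tractability. Both ends of this trade-off are understood. For $D'=D$, the problem is a set covering problem, and the greedy algorithm has ratio $1+\ln n$ (Lovász, 1975). For $D'\ge2D-1$, the $k$-center argument of Hochbaum and Shmoys (1985) gives a solution no larger than the optimum for $D$.

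Other works have addressed the range in between. For MCBE, Demaine and Zadimoghaddam (2010) gave an algorithm that uses $O(\log n)$ times the optimal number of edges. They showed that this order is necessary, unless P = NP, if the distance may only grow by a factor below $3/2$. For the diameter problem of Li et al. (1992), Bilò et al. (2012) proved logarithmic hardness for factors below $5/3$, and gave a constant ratio for the factor 2.

The closest work is that of Jin et al. (2025) on the $k$-center problem in unweighted graphs. They combined set covering gadgets recursively to separate radius $(2t+1)\ell$ from radius $(4t+1)\ell$, obtaining conditional lower bounds on running time. Our reduction follows them in using a gap version of set covering, long paths, a hub, and recursion. To our knowledge, no earlier polynomial algorithm uses a relaxation $D'\le 2D-2$ to improve the leading constant of the greedy ratio.

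In this paper, we treat every fixed pair $2\le D\le D'\le2D-2$. Let

$$\rho=\frac{D-1}{2D-1-D'},\qquad h=\lfloor\log_2(1+\rho)\rfloor,$$

$$g=\min\{h,\ 3\lfloor\log_{13}\rho\rfloor+3\},\qquad \kappa=\max\{\min\{h,2\},\ h/8\}.$$

For every $\varepsilon>0$, we prove that the ratio $(1-\varepsilon)(\ln n)/g$ is NP-hard to attain (Theorem 2.4). We also prove that the ratio $(1+\varepsilon)(\ln n)/\kappa$ is attainable in polynomial time for large $n$ (Theorem 4.3). We always have $g\le8\kappa$, and $g=\kappa$ when $\rho<7$.

Section 2 formulates the problem and proves the hardness results. Section 3 presents the linear programs and the rounding procedure. The approximation ratios are derived in Section 4, and Section 5 contains concluding remarks.

## 2. Problem formulation and complexity

### 2.1. Basic assumptions

The graph $G=(V,E)$ is simple, undirected, and unweighted, with $n=|V|$. We write $d$ for its distance and $B(v,t)=\{u:d(u,v)\le t\}$. The group $A$ is a proper subset of $V$. If $\mu$ is a weight function on vertices, then $\mu(X)$ is the total weight of $X$. The integers $D$ and $D'$ are constants.

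### 2.2. Approach

A set of new edges *meets* the bound $t$ if, after its addition, every vertex of $A$ is within distance $t$ of $V\setminus A$. Let $\mathrm{opt}_t$ be the minimum size of such a set. We study the following problem.

**Relaxed MinCEAP with ratio $\alpha$**
*Instance:* Graph $G=(V,E)$, subset $A\subset V$.
*Goal:* Find at most $\alpha\cdot\mathrm{opt}_D$ new edges that meet $D'$.

Let $U_t=\{u:d(u,V\setminus A)>t\}$. The next statement is a form of Lemma 2.1 of Interian et al. (2021).

**Lemma 2.1.** *The number $\mathrm{opt}_t$ is the minimum size of a set $C\subseteq V$ with $d(u,C)\le t-1$ for all $u\in U_t$. Any such $C$ yields, in polynomial time, at most $|C|$ edges that meet $t$.*

*Proof.* Given $C$, discard its vertices that are not within distance $t-1$ of $U_t$. The others are at distance at least 2 from $V\setminus A$. Join each of them to a vertex of $V\setminus A$.

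Conversely, given edges that meet $t$, put in $C$ the end of each edge that is farther from $V\setminus A$ in the augmented graph, breaking ties arbitrarily. A shortest path from $u\in U_t$ to $V\setminus A$ uses a new edge. It enters the first one at a vertex of $C$, after at most $t-1$ old edges. □

If $D'\ge2D-1$, take for $C$ a maximal subset of $U_{D'}$ with pairwise distances greater than $2D-2$. Lemma 2.1 shows that $|C|\le\mathrm{opt}_D$, so the ratio 1 is attained. From now on, $2\le D\le D'\le2D-2$, and

$$r=D-1,\qquad r'=D'-1,\qquad s=2r-r'.$$

Thus $1\le s\le r$ and $\rho=r/s$.

### 2.3. Complexity

We reduce from set covering, whose optimum we denote by $\mathrm{sc}$. We need hard instances with few sets. The following lemma is implicit in Feige (1998), Moshkovitz (2015), and Dinur and Steurer (2014). We include a version of their argument to make the number of sets explicit.

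**Lemma 2.2.** *For every $\varepsilon>0$, given an integer $k$ and a set covering instance with $N$ elements and $m\le N^\varepsilon$ sets, it is NP-hard to distinguish $\mathrm{sc}\le k$ from $\mathrm{sc}>(1-\varepsilon)k\ln N$.*

*Proof.* A label cover instance is a bipartite multigraph with edge set $F$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to that of its right end. We use two published results.

* For instances of size $n_0$, with $|F|,|\Sigma|\le n_0$, it is NP-hard to decide whether all edges can be satisfied or at most a fraction $(\log n_0)^{-3}$ of them (Dinur and Steurer, 2014, Corollary 1.4).
* Fix $q\ge2$ and let $\ell\le|\Sigma|$. There is a family $\Omega$ of at most $(q/(q-1))^\ell\,\ell^{O(\log\ell)}\log|\Sigma|$ maps $\Sigma\to\{1,\dots,q\}$ with this property: for every assignment of values to at most $\ell$ labels, some member of $\Omega$ differs from it at all those labels. It can be constructed in time polynomial in this bound and $|\Sigma|$ (the anti-universal sets of Naor et al., 1995).

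Assume that $n_0$ is large, pad $\Sigma$ to size $n_0$, and take $\ell=\lceil(q-1)q^2\ln n_0\rceil$. The elements are the tuples $(e_1,f_1,\dots,e_q,f_q,\omega)$ in which the edges $e_i$ share their right end, each edge $f_i$ shares its left end with $e_i$, and $\omega\in\Omega$. There is one set for each $(f,a)\in F\times\Sigma$. It contains a tuple if $f=f_i$ and $\omega(\pi_{e_i}(a))=i$ for some $i$.

There are at most $n_0^{2q}|\Omega|\le n_0^{(q+1)^2}$ elements, and we duplicate elements until $N=n_0^{(q+1)^2}$. Also, $m\le n_0^2$. Put $k=|F|$. If a labeling satisfies all edges, then pairing each edge with the label of its left end gives a cover of size $k$.

Now suppose that some cover has at most $(1-1/q)k\ell/q$ sets. Let $\Lambda(f)$ be the set of labels it pairs with $f$. Choose a right vertex with probability proportional to its degree. Independently for each $i$, choose $e_i$ uniformly at this vertex, and then $f_i$ uniformly at the left end of $e_i$. Each $f_i$ is uniform in $F$. By Markov's inequality, $\sum_i|\Lambda(f_i)|\le\ell$ with probability at least $1/q$.

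In that event, the pairs $(\pi_{e_i}(a),i)$ with $a\in\Lambda(f_i)$ cannot assign a single value to each label involved, since some $\omega$ would then give an uncovered element. By symmetry, with probability at least $q^{-3}$, the lists $\Lambda(f_1)$ and $\Lambda(f_2)$ have size at most $\ell$ and their images under $\pi_{e_1}$ and $\pi_{e_2}$ intersect.

Label each left vertex by a random member of $\Lambda(f_1)$, for a random incident edge $f_1$. Label each right vertex by drawing $e_2,f_2$ as above and applying $\pi_{e_2}$ to a random member of $\Lambda(f_2)$. Undefined labels are chosen arbitrarily. The expected fraction of satisfied edges is at least $q^{-3}\ell^{-2}>(\log n_0)^{-3}$. Negative instances therefore have

$$\mathrm{sc}>\Big(1-\frac1q\Big)\frac{k\ell}{q}\ge\Big(\frac{q-1}{q+1}\Big)^2k\ln N.$$

It remains to take $q$ large. □

We may assume that every element belongs to some set. Our construction depends on a set $\Theta$ of *layers*, to which we attach a number $\tau$. We use one of two choices:

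(i) $\Theta=\{s\}$ and $\tau=h$;

(ii) $\Theta=\{s,13s,13^2s,\dots\}\cap[s,r]$ and $\tau=3$.

Take the one with the smaller product $|\Theta|\tau$, which equals $g$.

The graph has a *set vertex* $[S,e]$ for each set $S$ and each $e\in\Theta$. It also has a vertex for each *word*

$$x=(u;S_1,a_1;\dots;S_j,a_j),\qquad j\ge0,$$

in which $u$ is an element, $u\in S_i$ and $1\le a_i\le r-1$ for all $i$, and $a_1+\dots+a_{j-1}\le r-s$. The words with $j=0$ are the *roots*, and we identify them with the elements. The *depth* of $x$ is $a_1+\dots+a_j$. A word is *shallow* if its depth is at most $r-s$, and *deep* otherwise. The layer $e(x)$ of a shallow word is the largest member of $\Theta$ not exceeding $s$ plus its depth.

For each shallow word $x$ with root $u$ and each $S\ni u$, add the path

$$x,\ (x;S,1),\ \dots,\ (x;S,r-1),\ [S,e(x)].$$

We call it a *branch*. It has length $r$, and the words with root $u$ induce a tree. Finally, add a hub $c$, join it by a new path of length $r$ to each deep word and each set vertex, and attach a leaf $z$ to $c$. Let $A=V\setminus\{z\}$.

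**Lemma 2.3.** *In this graph, $\mathrm{opt}_D\le|\Theta|\,\mathrm{sc}$, and every root belongs to $U_{D'}$. For each vertex $w$, the roots in $B(w,r')$ can be covered by at most $\tau$ sets.*

*Proof.* Join $z$ to $[S,e]$ for all $S$ in an optimal cover and all $e\in\Theta$. Each shallow word is within distance $r$ of one of these vertices. Every other vertex is within distance $r$ of $c$. Hence these edges meet $D$.

A path from a root stays in its tree until it first reaches a deep word or a set vertex, which takes more than $r-s$ steps. Every root is therefore at distance greater than $r'$ from $c$, and belongs to $U_{D'}$. Moreover, a path of length at most $r'$ from a root can enter a hub path only through its end other than $c$. For the last claim, it thus suffices to consider words and set vertices $w$, and paths made of such vertices.

Consider a path of length at most $r'$ from a root $u'$ to $w$. If it has no set vertex, then $u'$ is the root of $w$. Otherwise, let $[S,e]$ be its first set vertex. Then $u'\in S$, and reaching $[S,e]$ takes at least $(e-s)+r$ steps. The rest of the path has length at most $r-e<r$. It cannot traverse a whole branch, so it reaches no other set vertex. In particular, one set suffices if $w$ is a set vertex.

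Let $w=(u;S_1,a_1;\dots;S_j,a_j)$, and let $e_i$ be the layer of the word at which its $i$th branch starts. The rest of the path leaves $[S,e]$ along a branch and does not reach the start of that branch. So this is the $i$th branch of $w$ for some $i$. We have $[S,e]=[S_i,e_i]$, and the rest of the path has length $r-a_i+a_{i+1}+\dots+a_j$. Consequently,

$$a_i\ge e_i+a_{i+1}+\dots+a_j. \tag{1}$$

Let $i_1<\dots<i_t$ be the indices satisfying (1). If $t=0$, then any set containing $u$ suffices. Otherwise, $S_{i_1},\dots,S_{i_t}$ cover all roots in $B(w,r')$, including $u$. We show that $t\le\tau$.

Since $e_i\ge s$, inequality (1) gives $a_{i_l}\ge2^{t-l}s$. Branch $i_t$ starts at a shallow word, so $(2^t-2)s\le r-s$. Hence $t\le h$, which settles choice (i).

For choice (ii), suppose that $t\ge4$, and put $e=e_{i_4}$. Since $a_{i_1}\ge a_{i_4}\ge e$, branches $i_2$ and $i_3$ start at depth at least $e$, and so $e_{i_2},e_{i_3}\ge e$. Now (1) gives $a_{i_3}\ge2e$, $a_{i_2}\ge4e$, and $a_{i_1}\ge7e$. Branch $i_4$ thus starts at a shallow word of depth at least $13e$. The layer of that word is then at least $13e$, a contradiction. □

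**Theorem 2.4.** *Fix $2\le D\le D'\le2D-2$ and $\varepsilon>0$. Given $G$, $A$, and an integer $L$, it is NP-hard to distinguish*

$$\mathrm{opt}_D\le L\qquad\text{from}\qquad \mathrm{opt}_{D'}>(1-\varepsilon)\frac{\ln n}{g}\,L.$$

*This holds even if $G$ is connected and $|V\setminus A|=1$, that is, for MCBE.*

*Proof.* Apply the construction to an instance from Lemma 2.2 with a small parameter $\varepsilon_0$. Each word has $j\le r$, so there are at most $N(mr)^r$ words. The construction is therefore polynomial, and $\ln n\le(1+r\varepsilon_0)\ln N+O(1)$.

Put $L=|\Theta|k$. If $\mathrm{sc}\le k$, then $\mathrm{opt}_D\le L$. In the negative case, Lemmas 2.1 and 2.3 give

$$\mathrm{opt}_{D'}\ge\frac{\mathrm{sc}}{\tau}>(1-\varepsilon_0)\frac{\ln N}{g}\,L.$$

The claim follows for small $\varepsilon_0$ and large $N$. □

The same graph raises the factor $5/3$ of Bilò et al. (2012) to any constant below 2.

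**Corollary 2.5.** *Fix $D\ge2$ and $\varepsilon>0$, and compute $g$ with $D'=2D-2$. It is NP-hard to distinguish graphs whose diameter can be made at most $2D$ by $L$ new edges from graphs whose diameter is at least $4D-3$ after any addition of at most $(1-\varepsilon)L(\ln n)/(4g)$ edges.*

*Proof.* Glue two copies of the graph at $z$, and put $L=2|\Theta|k$. If $\mathrm{sc}\le k$, then $L$ edges bring all vertices within distance $D$ of $z$.

Suppose that fewer than $\mathrm{sc}/(2\tau)$ edges are added. By Lemma 2.3, each copy has a root whose original distance to every end of a new edge is at least $D'$. A path between these two roots uses a new edge or passes through $z$. In both cases its length is at least $2D'+1=4D-3$. We conclude as in Theorem 2.4. □

## 3. Linear programming formulations

We now turn to the algorithm. Write $U=U_{D'}$ and assume $U\ne\emptyset$, since otherwise no edge is needed. By Lemma 2.1, we seek a small set $C$ with $d(u,C)\le r'$ for all $u\in U$.

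### 3.1. First formulation

Let $\mu:V\to\mathbb Q_{\ge0}$ be an optimal solution of the usual covering relaxation

$$\min\ \mu(V)\qquad\text{subject to}\qquad \mu(B(x,r))\ge1,\quad\forall x\in U_D.$$

From now on, $k=\mu(V)$. Then $1\le k\le\mathrm{opt}_D$. Since $D'-(r-s)=D$, every vertex within distance $r-s$ of $U$ belongs to $U_D$. Hence

$$\mu(B(x,r))\ge1\qquad\text{whenever } d(x,U)\le r-s. \tag{2}$$

Ordinary rounding of $\mu$ selects about $k\ln n$ balls. We shall save by letting one vertex of $C$ replace several balls.

### 3.2. Second formulation

A *ball* is a pair $b=(v,t)$, where $v\in V$ and $t$ is an integer with $r\le t\le r'$. We write $u\in b$ if $d(u,v)\le t$, and set $\mu(b)=\mu(v)$. Note that $\sum_b\mu(b)\le rk$.

A *bundle* is a sequence $\sigma=(\sigma_1,\dots,\sigma_h)$ of balls and blanks for which some vertex $w$, called a *center*, satisfies

$$d(w,v)+t\le r'\qquad\text{for every ball }(v,t)\text{ of }\sigma.$$

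All its balls then lie in $B(w,r')$. Blanks contain no vertex, and repeated balls are allowed.

Fix a rational $\delta$ with $0<\delta<1/h$. There is a variable $y_\sigma\ge0$ for each bundle. For a sequence $\pi$, let $y(\pi)$ be the sum of $y_\sigma$ over the bundles that begin with $\pi$. The program is

$$\min\ \sum_\sigma y_\sigma \tag{3}$$

subject to

$$\sum_\sigma|\{i:u\in\sigma_i\}|\,y_\sigma\ge1,\qquad\forall u\in U, \tag{4}$$

$$y(\pi,b)\le\frac{\mu(b)}{\delta}\,y(\pi),\qquad\text{for all balls $b$ and all $\pi$ of length }1,\dots,h-1. \tag{5}$$

Constraints (4) count a vertex once for each ball containing it, even within one bundle. Constraints (5) limit how much the earlier entries of a bundle determine the next one, and this is what will make the multiple counting harmless.

The program has polynomial size because $h$ is constant. Let $Y$ be its optimum. Giving weight $\mu(v)$ to the bundle consisting of $(v,r)$ followed by blanks shows that $0<Y\le k$.

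### 3.3. Rounding

**Proposition 3.1.** *A set $C$ with $d(u,C)\le r'$ for all $u\in U$ and*

$$|C|\le Y\ln n+O(k\sqrt{\ln n})$$

*can be found in deterministic polynomial time. The hidden constant depends only on $D$ and $\delta$.*

*Proof.* We first describe a random procedure. Let $y$ be optimal, and put $M=\lceil Y\lceil\ln n\rceil\rceil\le Y\ln n+2k$. Draw $M$ independent bundles from the distribution $y/Y$. Let $m_i(b)$ be the expected number of them whose $i$th entry is $b$. Let $Z_i(b)$ be the conditional expectation of this number, given the first $i-1$ entries of all $M$ bundles.

There are $h$ stages. In stage $i$, reveal the $i$th entries one at a time. Then select each ball $b$ independently as an *extra* ball, with probability

$$\xi_i(b)=\min\{1,\ (m_i(b)-Z_i(b))^+\}.$$

A vertex is *missed* in a stage if it lies in none of the revealed or extra balls of that stage. The set $C$ consists of a center of each bundle, the vertex $v$ of each extra ball $(v,t)$, and the vertices of $U$ missed in all stages. It always satisfies the distance requirement.

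*Extra balls.* We have $Z_1=m_1$. For $i\ge2$, constraints (5) show that $Z_i(b)$ is a sum of independent variables with values in $[0,\mu(b)/\delta]$. Its mean is $m_i(b)$, so its variance is at most $m_i(b)\mu(b)/\delta$. In particular, $\xi_i(b)=0$ if $\mu(b)=0$.

Let $\lambda=\lceil\sqrt{\ln n}\,\rceil$. Since $|x|\le x^2/a+a$ for $a>0$,

$$\sum_b\xi_i(b)\le W_i:=\sum_{b:\,\mu(b)>0}\left(\frac{(Z_i(b)-m_i(b))^2}{\lambda\mu(b)}+\lambda\mu(b)\right). \tag{6}$$

As $\sum_b m_i(b)\le M$, we get $\mathbb E W_i\le M/(\delta\lambda)+\lambda rk=O(k\sqrt{\ln n})$.

*Missed vertices.* Given the earlier stages, the choices in stage $i$ are independent. Since $1-\min\{1,x\}\le e^{-x}$, the conditional probability that $u$ is missed in stage $i$ is at most

$$\exp\Big(-\sum_{b\ni u}\big(Z_i(b)+(m_i(b)-Z_i(b))^+\big)\Big)\le\exp\Big(-\sum_{b\ni u}m_i(b)\Big). \tag{7}$$

The right side does not depend on the earlier stages. Let $f_i(u)$ be a power of two between this value and four times this value. By (4), each $u\in U$ has $\prod_i f_i(u)\le4^he^{-M/Y}\le4^h/n$.

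*Derandomization.* We use pessimistic estimators (Raghavan, 1988). For $0\le i\le h$, let $X_i$ be the number of extra balls in stages $1,\dots,i$, and let $U^{(i)}$ be the set of vertices of $U$ missed in all these stages. Define

$$\Phi_i=X_i+\sum_{j>i}W_j+\sum_{u\in U^{(i)}}\ \prod_{j>i}f_j(u).$$

Then $\mathbb E\Phi_0=O(k\sqrt{\ln n})$ and $|C|\le M+\Phi_h$. By (6) and (7), given any outcome of the first $i-1$ stages, the conditional expectation of $\Phi_i$ is at most that of $\Phi_{i-1}$. During stage $i$, fix each choice to an outcome of positive probability that does not increase the conditional expectation of $\Phi_i$. At the end, $\Phi_h\le\mathbb E\Phi_0$.

These expectations can be computed in polynomial time. Indeed, given the outcomes so far, the bundles and the undecided extra balls of the current stage are independent and have explicit rational distributions. The probabilities of missing a vertex are products, and the terms $W_j$ only require means and variances of sums of independent variables. □

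## 4. Approximation results

It remains to show that $Y$ is much smaller than $k$. Call a probability distribution on bundles *spread* if it satisfies (5). Equivalently, given the preceding entries, each entry after the first equals any ball $b$ with probability at most $\mu(b)/\delta$.

Take an optimal dual solution of (3)–(5). Let $\nu(u)\ge0$ be the multipliers of (4), extended by zero outside $U$. Then $\nu(U)=Y$. The *value* of a ball $(v,t)$ is $\nu(B(v,t))$, and the value of a bundle is the sum of the values of its balls. Averaging the dual constraints over a spread distribution gives the following property:

$$\text{every spread distribution has expected value at most }1. \tag{8}$$

A single ball followed by blanks is a spread distribution, so $\nu(B(v,r'))\le1$ for every $v$.

### 4.1. Saving a factor of two

**Lemma 4.1.** *If $h\ge2$, then $(2-\delta)Y\le k$.*

*Proof.* The hypothesis means that $r\ge3s$. Put $p(v)=\nu(B(v,r))\in[0,1]$. Define two nonincreasing functions by

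$$(\alpha(p),\beta(p))=\begin{cases}\big(2,\ (1-2p)/(1-p)\big),&p\le1/2,\\ (1/p,\ 0),&p>1/2.\end{cases}$$

Let $\phi(u,v)$ equal $\alpha(p(v))$ if $d(u,v)\le r$, equal $\beta(p(v))$ if $r<d(u,v)\le r'$, and equal zero otherwise. Since $\alpha(p)p+\beta(p)(1-p)=1$, we have $\sum_u\nu(u)\phi(u,v)\le1$ for every $v$. It therefore suffices to prove that

$$\sum_v\mu(v)\phi(u,v)\ge2-\delta,\qquad\forall u\in U. \tag{9}$$

Choose $v_1\in B(u,r)$ with the largest value $a=p(v_1)$. If $a\le1/2$, then (9) follows from (2). Suppose that $a>1/2$. Take $x$ on a shortest path from $u$ to $v_1$ with $d(u,x)\le r-s$ and $d(x,v_1)\le s$.

Every $v\in B(x,r)$ satisfies $d(v_1,v)\le r+s\le2(r-s)$, so some vertex is within distance $r-s$ of both. Hence $(v_1,r),(v,r)$, followed by blanks, is a bundle. If the vertices $v\in B(x,r)$ with $p(v)>1-a$ had weight at least $\delta$, then drawing one of them in proportion to $\mu$ would contradict (8). By (2), the set

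$$T=\{v\in B(x,r):p(v)\le1-a\}\subseteq B(u,r')$$

thus has $\mu(T)\ge1-\delta$.

We have $\phi(u,v)\ge1/a$ on $B(u,r)$ and $\phi(u,v)=2$ on $T\cap B(u,r)$. On $T\setminus B(u,r)$, we have $\phi(u,v)\ge\beta(1-a)=2-1/a$. The sum in (9) is therefore at least

$$\frac1a\,\mu(B(u,r))+\Big(2-\frac1a\Big)\mu(T)\ge\frac1a+\Big(2-\frac1a\Big)(1-\delta)\ge2-\delta.\qquad\square$$

### 4.2. Saving a logarithmic factor

Longer bundles are collected by a walk whose steps shrink geometrically, so that it stays close to the balls already collected.

**Lemma 4.2.** *If $h\ge2$, then $(1-h\delta)\,h\,Y\le8k$.*

*Proof.* Let $R_j=(4^j-1)s/3$, so that $R_0=0$ and $R_{j+1}=4R_j+s$. Let $q$ be the largest integer with $R_q\le r-s$, that is, with $4^q\le3\rho-2$. From $2^h\le1+\rho<2^{h+1}$ and $h\ge2$, we get $2^h\le3\rho-2<4^{h+1}$. Hence $q\le h$ and $q+1>h/2$.

For $0\le j,J\le q$, put

$$P_j(v)=\nu(B(v,r+R_j)),\qquad \Gamma_J=\Big\{v:\sum_{j<J}P_j(v)\le3\Big\}.$$

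Then $P_0(v)\le\dots\le P_q(v)\le1$. We claim that

$$\mu\big(\Gamma_J\cap B(u,r+R_J)\big)\ge1-h\delta,\qquad\forall u\in U,\ 0\le J\le q. \tag{10}$$

*The walk.* Fix $u$ and $J$. The walk has a position $x$, initially $u$, and a threshold $\theta$, initially 1. Its steps are numbered $j=J-1,\dots,0$. In step $j$, call a vertex $x'$ *rich* if the set

$$\{v\in B(x',r):P_j(v)>\theta/2\}$$

has $\mu$-weight at least $\delta$. There are two kinds of step.

* *Collecting step.* If $B(x,R_j)$ contains a rich vertex, let $x'$ be the first one in a fixed order. Draw $v$ from its set in proportion to $\mu$, and output the ball $(v,r+R_j)$. Move to $x'$, and then $2R_j+s$ edges along a fixed shortest path toward $v$, stopping if $v$ is reached.
* *Halving step.* Otherwise, output a blank, halve $\theta$, and do not move.

Let $w$ be the final position. Step $j$ moves the walk by at most $3R_j+s=R_{j+1}-R_j$. So the steps after step $j$ move it by at most $R_j$ in total, and $d(u,w)\le R_J\le r-s$.

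Since $2R_j+s\le R_{j+1}\le r$, a collecting step ends within distance $r-2R_j-s$ of its vertex $v$. Therefore

$$d(w,v)+(r+R_j)\le(r-R_j-s)+(r+R_j)=r'.$$

The output, padded with blanks, is thus a bundle with center $w$. The state of the walk is determined by its previous outputs, and each vertex $v$ is drawn with probability at most $\mu(v)/\delta$. So the output distribution is spread. By (8), some run of the walk has value at most 1. Fix such a run.

*The thresholds.* Let $\theta_j$ be the threshold after step $j$, with $\theta_J=1$. A collecting step $j$ outputs a ball of value greater than $\theta_j/2$, so the thresholds of these steps sum to at most 2. The thresholds of the halving steps are $1/2,1/4,\dots$, and sum to at most 1. Hence $\sum_{j<J}\theta_j\le3$.

In a halving step $j$, the vertex $w$ is within distance $R_j$ of the current position, so it is not rich. The vertices $v\in B(w,r)$ with $P_j(v)>\theta_j$ therefore have weight less than $\delta$. Remove them from $B(w,r)$, for all halving steps. By (2), weight at least $1-h\delta$ remains.

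Each remaining vertex $v$ satisfies $P_j(v)\le\theta_j$ for all $j\le J$, by downward induction on $j$. This is clear for $j=J$ and for halving steps. For a collecting step,

$$P_j(v)\le P_{j+1}(v)\le\theta_{j+1}=\theta_j.$$

So $v\in\Gamma_J$. Since $B(w,r)\subseteq B(u,r+R_J)$, this proves (10).

*Summation.* Multiply (10) by $\nu(u)$, and sum over $u$ and $J$:

$$(q+1)(1-h\delta)\,Y\le\sum_v\mu(v)\sum_{J:\,v\in\Gamma_J}P_J(v).$$

Let $J^*$ be the largest index with $v\in\Gamma_{J^*}$. The inner sum equals $\sum_{j<J^*}P_j(v)+P_{J^*}(v)$, which is at most 4. The right side is thus at most $4k$, and $q+1>h/2$ completes the proof. □

**Theorem 4.3.** *Fix $2\le D\le D'\le2D-2$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, on every instance with $n$ sufficiently large, finds a set of at most*

$$(1+\varepsilon)\frac{\ln n}{\kappa}\,\mathrm{opt}_D$$

*new edges that meets $D'$.*

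*Proof.* For small $\delta$, the bound $Y\le k$ and Lemmas 4.1 and 4.2 give $Y\le(1+\varepsilon/2)k/\kappa$. For large $n$, Proposition 3.1 then yields $|C|\le(1+\varepsilon)k(\ln n)/\kappa$. Apply Lemma 2.1, and recall that $k\le\mathrm{opt}_D$. □

Table 1 lists the resulting thresholds for $D\le7$. In the two logarithmic columns, $1+\varepsilon$ times the stated ratio is attainable for large $n$, while $1-\varepsilon$ times it is NP-hard.

**Table 1.** Values of $D'$ for each approximation threshold

| $D$ | Threshold $\ln n$ | Threshold $\frac12\ln n$ | Ratio 1 attainable |
|---|---|---|---|
| 2 | 2 | – | ≥ 3 |
| 3 | 3–4 | – | ≥ 5 |
| 4 | 4–5 | 6 | ≥ 7 |
| 5 | 5–7 | 8 | ≥ 9 |
| 6 | 6–9 | 10 | ≥ 11 |
| 7 | 7–10 | 11–12 | ≥ 13 |

## 5. Concluding remarks

The NP-completeness of MinCEAP extends to logarithmic inapproximability for every fixed $D\ge2$ and every relaxed bound up to $2D-2$. One more unit of distance removes the loss entirely. Within the hard range, relaxation still helps: when $(D'-1)/(D-1)=2-1/\rho$, the best coefficient of $\ln n$ is of order $1/\log(1+\rho)$, unless P = NP.

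The algorithm is analyzed against the fractional optimum, so it also gives a statement about graphs. Taking $V\setminus A$ to be an isolated vertex shows that, for fixed $r\le r'<2r$ and large $n$, the distance-$r'$ domination number is at most $(1+\varepsilon)(\ln n)/\kappa$ times the fractional distance-$r$ domination number.

We have not determined the exact coefficient for $\rho\ge7$. The first two values suggest $1/h$, but Theorem 2.4 rules this out unless P = NP, since $g<h$ for $\rho=127$ and for all large $\rho$. The case in which $\rho$ grows with $n$ also remains open.
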